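# The Optimal Round Complexity of Server-Side Gradient Selection for Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air (OTA) federated learning, the edge server must choose $k$ of the $d$ gradient entries before it sees any of them. Age-aware methods base this choice on stale magnitudes and their Age of Information (AoI). We determine how much any such rule can achieve on a noise-limited channel. Suppose the loss is $L$-smooth with initial gap $\Delta$, the noise variance is $\sigma^2$, and the $s$ largest gradient entries must have Euclidean norm at most $\varepsilon$. With $K=L\Delta/\varepsilon^2$, the optimal number of rounds is, up to logarithmic factors,

$$
\frac{s\sigma^2}{\varepsilon^2}\cdot\frac dk\cdot K\cdot\min\left\{1,\ \sqrt{\frac{s\max\{s,k\}}{\min\{d,sK\}}}\right\}.
$$

For masks that ignore the received signals, the last factor is replaced by one. That factor is therefore the worst-case value of magnitude information. The optimum is attained, without an error floor, by combining magnitude, AoI and a probe that corrects entries which are not transmitted. The converse covers all adaptive randomized policies. For $s\le k$, it also covers adaptive orthonormal sketches.

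## I. Introduction

OTA computation lets all clients of a federated learning (FL) system transmit at once, so that the channel adds their gradients [2]. Each entry occupies one orthogonal waveform, and a model has many more entries than there are waveforms. The clients therefore share a sparsification mask, which has to be fixed before the current global gradient is known.

Du, Zhu, Li and Yang [1] proposed AgeTop-$k$ for this task. Their server stores the last received value of each entry, shortlists the large ones, and requests the oldest entries on the shortlist. In their experiments this beats both Random-$k$ and selection by age alone. FAIR-$k$ [3] divides the waveforms between large and old entries, and [4] extends AgeTop-$k$ to a multi-antenna receiver. The convergence bound in [1] has a term that does not vanish with the number of rounds, and it does not establish an advantage over a fixed schedule. This leaves two questions. Can stale magnitudes improve the order of the training time? What is the best that any selection rule can do?

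Work on coordinate methods gives partial answers. Greedy selection can beat random selection, but it uses the current gradient [5]. Approximate steepest descent [6] maintains a gradient buffer using supplied estimates of the Hessian entries. SEGA [7] builds a buffer from random measurements. Acharya et al. [8] show that adaptive coordinate sampling does not improve the minimax rate for convex Lipschitz losses, although it helps on a block-sparse problem.

We answer both questions for smooth nonconvex losses on a noise-limited channel. Because the Hessian is symmetric, measuring the entries being updated at a randomly perturbed model reveals how all other entries change. The error of a stored entry can then grow like the square root of its AoI. The perturbation must be large enough to be detected through the noise, but it also raises the loss. Balancing these effects gives our rate, and we prove that no policy does better.

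The algorithm draws on Gaussian smoothing [9], Hessian estimation by simultaneous perturbation [10], and recursive gradient estimation [11], particularly its Hessian-vector form [12]. The converse builds on gated chains [13], [14] and on change-of-measure arguments for adaptive sensing [18]. Gates driven by random-sign sums of hyperbolic tangents appear in [15]. Hierarchical hard instances in low dimension appear in [16], [17], for oracles that return exact full gradients.

This paper makes three contributions.

- We give a policy, ProbeTop, and prove that it converges without an error floor under fading and thermal noise.
- We prove a matching lower bound for every adaptive policy on a noise-limited channel. It requires only that $d$ and $K$ exceed a polylogarithmic threshold.
- We determine the optimal rate of magnitude-blind policies. This identifies when magnitudes help and by how much.

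## II. System Model and Algorithm Design

A server and $N$ clients minimize $f=\frac1N\sum_{n=1}^N f_n$ on $\mathbb R^d$, starting from $\theta^0$. In round $t$, the server broadcasts a point $\theta^t$ and a mask $S_t\subseteq[d]$ with $|S_t|\le k$. As in [1], the fading gains $h_n^t$ are i.i.d. with mean $\mu_h>0$, and the thermal noise $\xi^t$ is white Gaussian with variance $\sigma_z^2$. After normalization, the server receives

$$
y^t=\frac1{\mu_h}\Big(\frac1N\sum_{n=1}^N h_n^t\nabla f_n(\theta^t)_{S_t}+\xi^t\Big)=\nabla f(\theta^t)_{S_t}+\omega^t. \tag{1}
$$

A *policy* chooses $(\theta^t,S_t)$ as any function of the earlier signals and a private random seed. After $T$ rounds it returns a point. A policy is *blind* if its masks depend only on the seed. Its broadcast points may still be adaptive. AgeTop-$k$ is a policy, while Random-$k$ and purely age-based selection are blind policies.

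Write $\|v\|_{(s)}=\max_{|S|\le s}\|v_S\|_2$. This norm is $\|v\|_\infty$ for $s=1$ and $\|v\|_2$ for $s=d$. Unmarked norms are Euclidean or operator norms.

### A. Reading Entries Over the Air

The operation $\mathrm{Read}(\theta,S,B)$ divides $S$ into $\lceil |S|/k\rceil$ masks, requests each mask $B$ times at $\theta$, and averages the replies. It estimates $\nabla f(\theta)_S$ in $B\lceil |S|/k\rceil$ rounds.

### B. Age-Aware Update with Probes

The server keeps a model $x$, a gradient buffer $g$ and the age of every entry. Each line below that uses $Z\sim\mathcal N(0,I_d)$ or $U\sim\mathrm{Unif}[0,1]$ draws one fresh copy.

> **Algorithm 1: ProbeTop** (parameters $\rho,\eta,B,\kappa,q,I$)
>
> Set $x\leftarrow\theta^0$ and $g\leftarrow\mathrm{Read}(x+\rho Z,[d],B)$. Set all ages to zero. Repeat at most $I$ times:
>
> 1. *Test.* If $\|g\|_{(s)}\le\varepsilon/2$, return $x+\rho Z$.
> 2. *Magnitude.* Let $S$ index the $s$ largest entries of $|g|$. Let $u=-\eta g_S/\|g_S\|$, with zeros outside $S$.
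> 3. *Probe.* Obtain $y^\pm\leftarrow\mathrm{Read}(x+Uu\pm\rho Z,S,\kappa B)$. Set $g\leftarrow g+\frac{\langle u,y^+-y^-\rangle}{2\rho}Z$ and $x\leftarrow x+u$.
> 4. *Age.* Increase all ages by one. Let $S'$ index the $q$ oldest entries, breaking ties by index. Set $g_{S'}\leftarrow\mathrm{Read}(x+\rho Z,S',B)$ and reset their ages.
>
> If no test succeeds, return $x$.

The probe transmits only $s$ distinct entries, but it corrects all $d$ entries of the buffer. The clients perform the same operation as in [1].

## III. Convergence Analysis

**Definition 1.** A point $\theta$ is *$(s,\varepsilon)$-stationary* if $\|\nabla f(\theta)\|_{(s)}\le\varepsilon$.

This is the guarantee that ideal Top-$s$ descent provides: with the current gradient in hand, one step lowers an $L$-smooth loss by at least $\|\nabla f\|_{(s)}^2/(2L)$. The usual Euclidean criterion is the case $s=d$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.

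**Assumption 2.** Given the past and the current request, $\mathbb E\,e^{\langle v,\omega^t\rangle}\le e^{\sigma^2\|v\|^2/2}$ for every $v$.

Suppose $h_n^t-\mu_h$ is sub-Gaussian with variance proxy $\varsigma^2$, as it is for Rayleigh fading, and $\frac1N\sum_n\|\nabla f_n\|^2\le G^2$. By independence, Assumption 2 then holds with $\sigma^2=(\sigma_z^2+\varsigma^2G^2/N)/\mu_h^2$. Without fading, no gradient bound is needed.

For $s,k\in[d]$, define

$$
K=\frac{L\Delta}{\varepsilon^2},\quad \nu=\frac{s\sigma^2}{\varepsilon^2},\quad m=\max\{s,k\},\quad d_0=\min\{d,sK\},\quad \chi=\min\Big\{1,\sqrt{\frac{sm}{d_0}}\Big\}.
$$

We assume $K\ge1$ and call the channel *noise-limited* if $\nu\ge1$. The letters $c,C$ denote positive absolute constants whose values may change.

**Theorem 1 (achievability).** Let Assumptions 1 and 2 hold, and let $0<\delta\le1/2$. There is a policy that returns an $(s,\varepsilon)$-stationary point with probability at least $1-\delta$ within

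$$
C(1+\nu)\,\frac dk\,K\chi\,\ln^2\frac{2dK}{\delta}
$$

rounds. When $\chi<1$, this policy is Algorithm 1. A blind policy attains the same bound with $\chi$ replaced by one.

**Theorem 2 (converse).** Let $\ell=\ln\big(2dK(1+d\sigma^2/\varepsilon^2)\big)$. There is an absolute constant $C_*$ for which the following holds whenever $\min\{K,d/s\}\ge C_*\ell^6$. Consider the channel without fading, with independent $\mathcal N(0,\sigma^2)$ noise on each waveform. Suppose a $T$-round policy returns an $(s,\varepsilon)$-stationary point with probability at least $1/2$ for every $f$ satisfying Assumption 1.

(a) The number of rounds satisfies
$$T\ge c\,\ell^{-4}\,\nu\,\frac dk\,K\chi.$$
For $s\le k$, this remains true if each mask may be replaced by an adaptively chosen $k\times d$ matrix with orthonormal rows.

(b) If the policy is blind, then
$$T\ge c\,\ell^{-7}\,(1+\nu)\,\frac dk\,K.$$

*Proof.* Both theorems are proved in the Appendix. ∎

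Let $T^*$ be the minimax number of rounds under Assumptions 1 and 2 for success probability $2/3$. Define $T^*_{\rm blind}$ likewise for blind policies. Tildes hide powers of $\ell$.

**Corollary 1.** If $\nu\ge1$ and $\min\{K,d\}\ge C_*\ell^6$, then for all $s,k\in[d]$,

$$
T^*=\tilde\Theta\Big(\nu\,\frac dk\,K\chi\Big),\qquad T^*_{\rm blind}=\tilde\Theta\Big(\nu\,\frac dk\,K\Big).
$$

*Proof.* Only the lower bounds for $s>s':=\lfloor d/(C_*\ell^6)\rfloor$ remain. An $(s,\varepsilon)$-stationary point is also $(s',\varepsilon)$-stationary. Replacing $s$ by $s'$ reduces each of $\nu$ and $\chi$ by a factor of at most $s/s'\le2C_*\ell^6$. ∎

**Remark 1.** For $s=k$, the target is the guarantee of ideal Top-$k$. Blind policies need $\tilde\Theta(d\sigma^2L\Delta/\varepsilon^4)$ rounds, while the optimum has three regimes.

| Regime | $T^*$, up to logarithmic factors |
|---|---|
| $K\le k$ or $k\ge\sqrt d$ | $d\,\sigma^2L\Delta/\varepsilon^4$ |
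| $k\le K\le d/k$ | $d\sqrt k\,\sigma^2\sqrt{L\Delta}/\varepsilon^3$ |
| $k\le\sqrt d$ and $K\ge d/k$ | $k\sqrt d\,\sigma^2L\Delta/\varepsilon^4$ |

In the last regime, the slowdown relative to a system with $d$ waveforms is $\sqrt d$, compared with $d/k$ for blind policies.

**Remark 2.** For the Euclidean criterion, $\chi=1$ and $T^*=\tilde\Theta\big(d^2\sigma^2L\Delta/(k\varepsilon^4)\big)$. No use of magnitudes improves on a fixed schedule by more than logarithmic factors. A worst-case advantage for magnitude-aware selection therefore needs either a finer criterion or more assumptions.

**Remark 3.** We do not claim tightness for $\nu\ll1$. Client-side error memory, multiple local steps and adaptive transmit gains lie outside model (1).

## IV. Conclusion

On a noise-limited channel, choosing the mask from past signals reduces the worst-case training time by the factor $\chi$, up to logarithms. An optimal policy uses magnitudes to choose the step, probes to correct the buffer, and AoI to limit the accumulated error. The optimal rate at high signal-to-noise ratio is not determined here.

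## V. Appendix

We use the following standard facts [19]–[21].

- If $\varphi$ is $b$-Lipschitz, then $\varphi(Z)-\mathbb E\varphi(Z)$ is sub-Gaussian with variance proxy $b^2$.
- Let $X$ be the centered product of two possibly dependent sub-Gaussian variables with proxies $b^2$ and $1$. Then $\mathbb Ee^{\lambda X}\le e^{C\lambda^2b^2}$ for $|\lambda|\le1/(Cb)$.
- An average of $n$ independent variables in $[-1,1]$ deviates from its mean by $t$ or more in a given direction with probability at most $e^{-nt^2/2}$. This inequality of Hoeffding also holds for sampling without replacement.

### A. Proof of Theorem 1

Let $f_\rho(x)=\mathbb Ef(x+\rho Z)$. This function is infinitely differentiable, has an $L$-Lipschitz gradient, and satisfies $\inf f\le f_\rho\le f+L\rho^2d/2$. By Assumption 2 and successive conditioning, the error of $\mathrm{Read}(\theta,S,B)$ has variance proxy $\sigma^2/B$ in every unit direction.

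**Lemma 1.** Suppose $\sigma^2/(\kappa B)\le L^2\rho^2$. Condition on the history before a probe, and put $\psi=\langle u,y^+-y^-\rangle/(2\rho)$. Then

$$
\mathbb E[\psi Z]=\nabla f_\rho(x+u)-\nabla f_\rho(x).
$$

Moreover, $X_j=\psi Z_j-\mathbb E[\psi Z_j]$ satisfies $\mathbb Ee^{\lambda X_j}\le e^{C\lambda^2L^2\eta^2}$ for $|\lambda|\le1/(CL\eta)$.

*Proof.* Differentiate $\langle u,\nabla f_\rho(v)\rangle=\mathbb E\langle u,\nabla f(v+\rho Z)\rangle$ in $v$ through the Gaussian density. By symmetry of the Hessian and of $Z$,

$$
\nabla^2f_\rho(v)u=\mathbb E[\varphi_v(Z)Z],\qquad
\varphi_v(z)=\frac{\langle u,\nabla f(v+\rho z)-\nabla f(v-\rho z)\rangle}{2\rho}.
$$

Since $u$ is supported on $S$, the variable $\psi$ equals $\varphi_{x+Uu}(Z)$ plus conditionally centered noise. Averaging over $U$ gives the first claim.

The function $\varphi_v$ is odd and $L\eta$-Lipschitz. Given $(U,Z)$, the noise in $\psi$ has proxy at most $L^2\eta^2/2$. Thus $\psi$ has proxy $3L^2\eta^2/2$, and the product bound gives the second claim. ∎

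Suppose $\chi<1$. With large absolute constants $C_0,C_1$, set

$$
\Lambda=C_0\ln\frac{2dK}\delta,\quad \kappa=\Big\lceil\frac d{d_0}\Big\rceil,\quad q=\min\{d,\kappa m\},\quad \tau=\Big\lceil\frac dq\Big\rceil,\quad B=\lceil1+1024\nu\Lambda\rceil,
$$

$$
\rho=\frac{\varepsilon}{32L\sqrt{\kappa s\Lambda}},\qquad \eta=\frac{\varepsilon}{16C_1L\Lambda\sqrt{s\tau}},\qquad I=\Big\lfloor\frac{6\Delta}{\eta\varepsilon}\Big\rfloor+1 .
$$

Then $\sigma^2/B\le\varepsilon^2/(1024s\Lambda)=\kappa L^2\rho^2$, so Lemma 1 applies. Since $d/\kappa\le sK$, we also have $L\rho^2d\le\Delta$. Hence $f_\rho(\theta^0)-\inf f_\rho\le3\Delta/2$.

*Buffer error.* For the analysis, continue all $I$ iterations without stopping, taking $u=0$ if $g=0$. The refresh schedule is deterministic, and no age exceeds $\tau$. At any test, $g_j-\partial_jf_\rho(x)$ is the error of the last refresh of entry $j$ plus at most $\tau$ martingale differences from Lemma 1.

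The refresh error has proxy at most $L^2\rho^2+\sigma^2/B\le\varepsilon^2/(512s\Lambda)$. Its absolute value exceeds $\varepsilon/(16\sqrt s)$ with probability at most $2e^{-\Lambda}$. Chernoff's bound with $\lambda=1/(CL\eta\sqrt\tau)$ gives the same probability bound for the martingale sum at the threshold $C_1L\eta\Lambda\sqrt\tau=\varepsilon/(16\sqrt s)$.

At the output, Gaussian concentration gives the same tail bound for each $\partial_jf(x+\rho Z)-\partial_jf_\rho(x)$. Since $I\le CK\Lambda d$, all these failure probabilities sum to at most $6dIe^{-\Lambda}\le\delta$. Outside the failure event, every test satisfies

$$
\|g-\nabla f_\rho(x)\|_{(s)}\le\varepsilon/8. \tag{2}
$$

*Descent.* After a failed test, (2) and $L\eta\le\varepsilon/16$ give

$$
f_\rho(x+u)-f_\rho(x)\le-\eta\|g\|_{(s)}+\frac{\eta\varepsilon}8+\frac{L\eta^2}2\le-\frac{\eta\varepsilon}4 .
$$

At most $6\Delta/(\eta\varepsilon)$ tests can fail, so one succeeds. At the returned point,
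$$\|\nabla f\|_{(s)}\le\varepsilon/2+\varepsilon/8+\varepsilon/16<\varepsilon.$$

*Number of rounds.* An iteration takes at most $6\kappa mB/k$ rounds. We have $\kappa\le2d/d_0$ and, because $\chi<1$, also $\tau\le2d_0/m$. All iterations together therefore take at most

$$
CK\Lambda\sqrt{\frac{sd_0}m}\cdot\frac{dmB}{d_0k}=C\Lambda B\,\frac dk\,K\chi
$$

rounds. This also covers initialization, since $K\chi\ge1$.

*Blind policy.* Read all entries at $x$ with $B$ repetitions in every iteration. Omit the probes, and use $\rho=0$ and $\eta=\varepsilon/(4L)$. The same tail bound gives (2) with $f$ in place of $f_\rho$. Each failed test is followed by a decrease of at least $\varepsilon^2/(16L)$, so $\lfloor16K\rfloor+1$ full reads suffice. This proves the blind bound and covers the case $\chi=1$. ∎

### B. The Hard Instance

The hard instance makes the server find $M$ hidden sets of entries in sequence. Each set is switched on so slowly that probes reveal little about it. A tree structure lets the sets reuse coordinates. Larger perturbations of the model meet slower switches.

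Take $\theta^0=0$ and put $r=\lceil256\ell\rceil$ and $p=sr^2$.

- For part (a), let $D$ be the least power of two with $D\ge1/\chi$. Let $b_*\ge0$ be the least integer with $4^{b_*}sK\ge d$.
- For part (b), let $D=1$ and $b_*=0$.

Let $M=2^A$ be the largest power of two not exceeding $c_0K/(D\ell^3)$. We choose the absolute constant $c_0$ small and then $C_*$ large. The constants $C$ below depend on neither. Since $D\le2\sqrt K$, we have $M\ge1$.

**Keys.** Take a complete binary tree of height $A$. For each *shell* $b\in\{0,\dots,b_*\}$ and height $a\in\{1,\dots,A\}$, put

$$
W_a=2^bD\,2^{\lceil a/2\rceil},\qquad J=\log_2W_a .
$$

Reserve $J+1$ blocks of $p$ coordinates for the pair $(b,a)$, with all reserved blocks disjoint. A coordinate $j$ in block $n\in\{0,\dots,J\}$ has *scale* $w_j=2^n$. Block $J$ is a *switch block*, and $\Sigma$ is the union of all switch blocks.

Each of $A$, $b_*+1$ and $J+1$ is at most $r$. Hence $|\Sigma|\le pr^2$, and at most $pr^3\le d/2$ coordinates are reserved. The remaining coordinates form the *pool* and have scale one.

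A *key* is a vector $z\in\{0,\pm1\}^d$ with $p$ nonzero entries, all of one scale. Its *score* at $x$ is

$$
u(x)=\frac1p\sum_j z_j\tanh(x_j/w_j).
$$

The key is *open* if $u(x)\ge1/4$, and *closed* otherwise. All keys are drawn independently, with uniform independent signs.

- Each leaf has one key, shared by all shells. Its support is a uniformly random $p$-subset of the pool.
- Each node of height $a\ge1$ has, for each shell $b$, one key on each block of $(b,a)$.

Order the keys recursively: those of the left subtree, then those of the node, then those of the right subtree.

**One shell.** Fix $b$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be fixed smooth nondecreasing functions that rise from $0$ to $1$ on $[\frac14,\frac13]$, $[\frac13,\frac5{12}]$ and $[\frac5{12},\frac12]$, respectively, and are constant elsewhere.

We assign a reward $V$ and a flag $Y$ to every node. At a leaf with score $u$, set $V=1+u$ and $Y=\Gamma_1(u)$. Put $H_0=2$ and $H_a=2H_{a-1}+6W_a$.

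At a node of height $a\ge1$, let $u_0,\dots,u_J$ be its scores in shell $b$, and write $v=u_J$ and $W=W_a$. With subscripts $\mathrm L,\mathrm R$ for its children, set

$$
\begin{aligned}
P&=Y_{\rm L}(1+u_0)+\sum_{n=1}^J2^n\Gamma_1(u_{n-1})(1+u_n),\\
V&=(1-\Gamma_2(v))(V_{\rm L}+P)+\Gamma_2(v)(H_{a-1}+4W)+W\Gamma_1(v)(1+v)+\Gamma_3(v)V_{\rm R},\\
Y&=\Gamma_3(v)Y_{\rm R}.
\end{aligned}\tag{3}
$$

The root is *active*. At an active node, the left child is active if $v<5/12$, and the right child is active otherwise. The keys of active nodes are called active. Within one shell, they have disjoint supports.

**Lemma 2.** The functions $V,Y$ at the root have the following properties. In (i)–(iii), the scores are treated as free variables in $[-1,1]$.

(i) We have $0\le Y\le1$ and $0\le V\le H_A\le20\cdot2^bDM$. Both functions are nondecreasing in every score. Their derivatives in inactive scores vanish.

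(ii) If $Y<1$, some active key has score $u<1/2$ and satisfies $\partial V/\partial u\ge w$, where $w$ is its scale.

(iii) Suppose leaf $i$, with score $u$, and all later keys are closed. Then $Y=0$ and $V=\Phi_i+\Pi_iu$. Here $\Phi_i$ is a fixed smooth function of the earlier scores, and $\Pi_i$ is the product of $\Gamma_3(v)$ over the ancestors whose right subtree contains leaf $i$.

(iv) As a function of $x$, the reward satisfies $\|\nabla^2(pV)\|\le C(A+1)$.

*Proof.* We use induction on the height. All claims are immediate at a leaf.

(i) Since $0\le P\le4W$, equation (3) gives $0\le V\le H_a$. Also,

$$
H_a/2^a=2+6\sum_{a'=1}^aW_{a'}2^{-a'}\le20\cdot2^bD .
$$

The only decreasing factor in (3) is $1-\Gamma_2(v)$. The coefficient of $\Gamma_2'(v)$ in $\partial V/\partial v$ is $H_{a-1}+4W-V_{\rm L}-P\ge0$, which proves monotonicity. The left subtree enters only through the factor $1-\Gamma_2(v)$, and the right subtree only through $\Gamma_3(v)$. The factor of the inactive child is zero.

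(ii) There are four cases.

- If $v\ge1/2$, then $\Gamma_3(v)=1$ and $Y_{\rm R}=Y<1$. Apply the claim to the right child.
- If $1/3\le v<1/2$, then $\partial V/\partial v\ge W\Gamma_1(v)=W$.
- If $v<1/3$ and $Y_{\rm L}<1$, apply the claim to the left child. Here $\Gamma_2(v)=0$, and $P$ is nondecreasing in the left scores.
- If $v<1/3$ and $Y_{\rm L}=1$, let $n$ be the first index with $u_n<1/3$. The coefficient of $1+u_n$ in $P$ is $2^n$, so $\partial V/\partial u_n\ge2^n$.

(iii) If leaf $i$ is in the left subtree, then $Y_{\rm L}=0$ and the node's own keys are closed. Hence $P=0$, $V=V_{\rm L}$ and $Y=0$. If it is in the right subtree, then $Y_{\rm R}=0$, and all terms of $V$ other than $\Gamma_3(v)V_{\rm R}$ involve only earlier keys.

(iv) Let dots denote derivatives along a vector of length $\sqrt p$. We must show $|\ddot V|\le C(A+1)$. A score of scale $w$ satisfies $|\dot u|\le1/w$ and $|\ddot u|\le1/w^2$.

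A flag is a product of gates whose reciprocal scales have bounded sum, so $|\dot Y|+|\ddot Y|\le C$. Term $n$ of $P$ has first derivative at most $C$ and second derivative at most $C2^{-n}$ in absolute value. Thus $|\dot P|\le CW$ and $|\ddot P|\le C$.

Let $\alpha_a$ and $\alpha'_a$ be the suprema of $|\dot V|$ and $|\ddot V|$ at height $a$. Using $(1-\Gamma_2)+\Gamma_3\le1$ and $H_a\le20W_a^2$ in (3), we obtain

$$
\alpha_a\le\alpha_{a-1}+CW_a,\qquad \alpha'_a\le\alpha'_{a-1}+C\alpha_{a-1}/W_a+C .
$$

The scales grow geometrically, so $\alpha_a\le CW_a$. It follows that $\alpha'_A\le C(A+1)$. ∎

**Joining the shells.** Put $E(x)=\sum_{j\in\text{pool}}\tanh^2x_j\le d$ and $E_b=4^bsK$. For part (b), set $\beta_0\equiv1$. For part (a), let each $\beta_b(x)\in[0,1]$ be a smooth cutoff in $E(x)/E_b$, as follows.

- The cutoff $\beta_0$ equals one for $E\le E_0$ and zero for $E\ge2E_0$.
- For $b\ge1$, the cutoffs have a common profile. Each equals one for $E_b/4\le E\le E_b$ and zero outside $E_b/8<E<2E_b$.

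At every $x$, some cutoff equals one, and all but at most two vanish together with their derivatives. Since $|\partial_jE|\le2$, $\|\nabla E\|^2\le4E$ and $\|\nabla^2E\|\le C$,

$$
\|\nabla\beta_b\|_\infty+\|\nabla\beta_b\|^2+\|\nabla^2\beta_b\|\le C/E_b. \tag{4}
$$

With a superscript for the shell, define

$$
F(x)=\frac14\sum_jw_j\ln\cosh(x_j/w_j)-p\sum_b\beta_b(x)V^b(x).
$$

Let $\mathcal G$ be the event that any two distinct leaves share at most $p/14$ coordinates. The expected overlap is at most $2p^2/d\le p/28$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le M^2e^{-p/392}\le1/32$.

**Lemma 3.** For every choice of keys, $\|\nabla^2F\|\le C_2\ell$ and $F(0)-\inf F\le Cc_0sK/\ell$, with $C_2$ absolute. On $\mathcal G$, if some leaf and all later keys are closed at $x$, then $\|\nabla F(x)\|_{(s)}>\sqrt s/6$.

*Proof.* Lemma 2(i) and the choice of $M$ give

$$
0\le pV^b\le Cc_0E_b/\ell. \tag{5}
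$$

A nonnegative function $\varphi$ with $\|\nabla^2\varphi\|\le\lambda$ satisfies $\|\nabla\varphi\|^2\le2\lambda\varphi$. Hence $\|\nabla(pV^b)\|^2\le Cc_0E_b$. The product rule, (4), (5) and Lemma 2(iv) now give the Hessian bound.

Since $\ln\cosh y\ge\frac12\tanh^2y$, the first term of $F$ is at least $E/8$. A shell $b\ge1$ contributes only when $E_b<8E$. By (5), these shells together subtract at most $E/8$ when $c_0$ is small. Thus $F\ge-Cc_0sK/\ell$, while $F(0)\le0$.

For the last claim, choose $b$ with $\beta_b(x)=1$. Lemma 2(iii) gives $Y^b=0$. Let $z$ be the key supplied by Lemma 2(ii), and put $t_j=z_jx_j/w_j$ on its support. Its score is below $1/2$ and $\tanh1>3/4$, so at least $p/7$ of these coordinates have $t_j\le1$.

If $z$ is a leaf key and the other contributing shell has a different active leaf, discard the coordinates that the two leaves share. At least $p/14\ge s$ coordinates remain. For each of them, Lemma 2(i)–(ii), (4) and (5) give

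$$
z_j\partial_jF\le\tfrac14\tanh t_j-\operatorname{sech}^2t_j+Cc_0\le-0.19+Cc_0<-\tfrac16 .
$$

The middle inequality uses $\operatorname{sech}^21>0.41$ for $|t_j|\le1$, and $\frac14\tanh t_j<-0.19$ for $t_j<-1$. ∎

Set $\gamma=6\varepsilon/\sqrt s$ and give every client the loss

$$
f(\theta)=\frac{\gamma^2C_2\ell}L\,F\Big(\frac{L\theta}{\gamma C_2\ell}\Big).
$$

For small $c_0$, this loss satisfies Assumption 1. After rescaling, the policy observes entries of $\nabla F$ with noise variance $\nu/36$. To succeed, it must find $x$ with $\|\nabla F(x)\|_{(s)}\le\sqrt s/6$.

### C. Proof of Theorem 2

We first treat masks and assume $\nu>0$. Sketches and the noise-independent term of (b) are treated at the end.

**Cost of a round.** Give round $t$ the cost $c_t=1+\varpi|S_t\cap\Sigma|$, where $\varpi=sm/(kp^2)$ in part (a) and $\varpi=d/(kp^2)$ in part (b).

In part (a), $c_t\le2$. To see this, use $|S_t|\le k$ when $m=s$, and $|\Sigma|\le pr^2$ when $m=k$.

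In part (b), the law of the masks does not depend on $f$. Place $\Sigma$ on the coordinates with the smallest expected numbers of requests. Then $\mathbb E\sum_t|S_t\cap\Sigma|\le Tk|\Sigma|/d$. In both parts,

$$
\mathbb E\sum_{t=1}^Tc_t\le2T. \tag{6}
$$

Let $Q=c_1\nu d/(kr)$ for a small absolute constant $c_1$. We show that a policy with $T\le MQ/32$ succeeds with probability less than $1/2$. Note that $T,Q\le e^\ell$.

**An idealized run.** Let $F_i$ be obtained from $F$ by replacing each $V^b$ with $\Phi_i^b+\Pi_i^bu$, where $u$ is the score of leaf $i$. This function involves no key after leaf $i$. By Lemma 2(iii), $F=F_i$ on the open set where leaf $i$ and all later keys are closed.

Run the policy with a *level* $i$, initially one. When it proposes $x^t$, increase $i$ by one if leaf $i$ is open at $x^t$. Stop if $i=M+1$, and otherwise reply using $\nabla F_i$ and the same noise as in the real run. Treat the output as a last proposal $x^{T+1}$. Bound (6) holds for this run too.

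Let $\mathcal B$ be the event that some proposal opens a key later than leaf $i$, where $i$ is the level before that proposal. The event that this level equals $i$, and the proposal on that event, are determined by the seed, the noise and the keys up to leaf $i$. The signs of later keys are independent of these. There are at most $e^\ell$ keys, so

$$
\Pr(\mathcal B)\le(T+1)e^\ell e^{-p/32}\le1/32 .
$$

Outside $\mathcal B$, the real and idealized runs agree while the level is at most $M$. By Lemma 3, success on $\mathcal G\setminus\mathcal B$ requires the level to reach $M+1$.

*Phase $i$* consists of the rounds answered at level $i$. It is *cheap* if the level passes $i$ and the total cost of these rounds is at most $Q$.

**Lemma 4.** Each phase is cheap with probability at most $1/8$.

*Proof.* Condition on reaching phase $i$, on the seed, on the earlier noise, and on the keys before leaf $i$. The key $z$ of leaf $i$ still has its original law.

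Consider an auxiliary run that keeps replying with $F_i$. It stops at the output, or just before a reply would bring its cost above $Q$. It proposes at most $Q+1$ points. If the phase is cheap, one of these points opens $z$.

Let $R$ be a uniformly random $r$-subset of the support of $z$, and put

$$
\zeta(x)=\sum_{j\in R}z_j\tanh x_j .
$$

Let $\mathcal E$ be the event that $\zeta\ge r/8$ at some proposal. Given $z$, the set $R$ is independent of the auxiliary run. At the first point that opens $z$, Hoeffding's inequality gives $\zeta\ge r/8$ with conditional probability at least $1-e^{-r/128}\ge1/2$. Therefore

$$
\Pr(\text{phase }i\text{ is cheap})\le2\Pr(\mathcal E). \tag{7}
$$

Define a null law $\Pr_0$ by keeping the law of $(z,R)$ but deleting the terms $j\in R$ from the leaf's score in all replies. Under this law, condition on the transcript and on the undeleted part of $z$. The set $R$ is then a uniform $r$-subset of at least $d/4$ pool coordinates, and its signs are uniform. At every proposal,

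$$
\Pr_0(j\in R)\le\frac{4r}d,\qquad \mathbb E_0\,\zeta(x)^2\le\frac{4rE(x)}d, \tag{8}
$$

where both bounds are conditional. A union bound also gives $\Pr_0(\mathcal E)\le(Q+1)e^{-r/128}\le1/32$.

The functions that generate the replies under the two laws differ by $\Pi\zeta$, where $\Pi=\sum_b\beta_b\Pi_i^b\in[0,2]$. The function $\Pi$ does not depend on $z$. Each $\Pi_i^b$ depends only on coordinates in $\Sigma$, with partial derivatives at most $C/(p2^bD)$ in absolute value.

In part (a), a contributing shell satisfies $E\le2E_b$ and hence $E/4^b\le2d_0$. Also $d_0/D^2\le sm$. Together with (4), this yields

$$
E(x)\,\|(\nabla\Pi(x))_{S_t}\|^2\le C\big(1+k\varpi|S_t\cap\Sigma|\big)\le Ckc_t .
$$

In part (b), the same bound follows from $E\le d$ and $\beta_0\equiv1$. Combining it with (8) gives the conditional estimate

$$
\mathbb E_0\big\|(\nabla(\Pi\zeta))_{S_t}\big\|^2
\le8\,\mathbb E_0|S_t\cap R|+2\|(\nabla\Pi)_{S_t}\|^2\,\mathbb E_0\zeta^2
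\le C\,\frac{kr}d\,c_t. \tag{9}
$$

The noise is Gaussian with variance $\nu/36$, and the total cost is at most $Q$. The chain rule for relative entropy gives

$$
\mathrm{KL}(\Pr_0\,\|\,\Pr)\le\frac{CkrQ}{d\nu}=Cc_1 .
$$

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/32$. Thus $\Pr(\mathcal E)\le1/16$, and (7) proves the lemma. ∎

**Counting phases.** If the level reaches $M+1$, then either at least $M/2$ phases are cheap or the total cost is at least $MQ/2$. By Lemma 4, (6) and Markov's inequality, these events have probabilities at most $1/4$ and $4T/(MQ)\le1/8$. Averaged over the keys, the success probability is therefore at most

$$
\tfrac14+\tfrac18+\Pr(\mathcal B)+\Pr(\mathcal G^c)\le\tfrac7{16}.
$$

Some fixed loss then has success probability below $1/2$. Every policy as in the theorem must consequently satisfy

$$
T>\frac{MQ}{32}\ge\frac{c\,\nu dK}{kD\ell^4}.
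$$

Since $D\le2/\chi$ in part (a) and $D=1$ in part (b), this proves (a) for masks and the term proportional to $\nu$ in (b).

**Sketches.** Let $s\le k$, and let the reply be $\Xi_t\nabla F$ plus noise, where $\Xi_t$ has $k$ orthonormal rows. Give each round cost one. Only (9) needs a new proof. The random signs cancel the cross terms, so

$$
\mathbb E_0\|\Xi_t\nabla\zeta\|^2\le\frac{4r}d\|\Xi_t\|_F^2=\frac{4rk}d .
$$

Moreover, $\|\nabla\Pi_i^b\|^2\le C\sum_a1/(pW_a^2)\le C/(p4^bD^2)$. With (4), this gives

$$
E\|\nabla\Pi\|^2\le C\Big(1+\frac{d_0}{pD^2}\Big)\le C\Big(1+\frac{sk}p\Big)\le Ck .
$$

Since $\|\Xi_t\|=1$, these bounds and (8) give (9) for sketches.

**The noise-independent term of (b).** An $(s,\varepsilon)$-stationary point is $(1,\varepsilon)$-stationary, so we may use the construction of part (b) with $s=1$ and $p=r^2$. Allow any $\sigma\ge0$, and take $Q=1/(2\varpi)=d/(2kr^4)$.

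A round that meets $\Sigma$ costs more than $Q$, so the auxiliary run answers no such round. With common noise, the two runs in Lemma 4 then coincide until a mask meets $R$. By (8), their total variation distance is at most $4Qkr/d=2/r^3\le1/32$. The rest of the proof is unchanged and gives

$$
T>\frac{MQ}{32}\ge\frac{c\,dK}{k\ell^7}.
$$

Combining the two lower bounds for blind policies proves (b). ∎
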